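# A self-adaptive step size with polylogarithmic complexity in fixed dimension for split feasibility and pseudomonotone gradient problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this article, we ask how fast the iteration $x_{n+1}=x_n-\tau_nGx_n$ on $\mathbb R^d$ can be made through the choice of step sizes alone. We construct a deterministic self-adaptive rule that converges for every continuous pseudomonotone gradient $G$ having a zero. It uses no inertia, no linesearch, and no knowledge of operator norms or continuity constants. If $G$ is Hölder continuous on bounded sets and $d$ is fixed, it reaches residual $\varepsilon$ within $O(\log^d(1/\varepsilon))$ iterations, without any error bound or strong monotonicity. This covers consistent split feasibility problems with arbitrary closed convex sets. We also prove a matching lower bound: every deterministic step size rule whose iterates stay in a fixed ball needs order $\log^d(1/\varepsilon)$ iterations on some polyhedral split feasibility problem. The constants in the upper bound grow very rapidly with $d$, so the contribution is theoretical.

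**Keywords:** split feasibility problem, split variational inequality, self-adaptive step size, pseudomonotone operator, non-Lipschitz operator, iteration complexity

**MSC 2020:** 65K15, 47J25, 90C25, 90C60

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ be nonempty, closed, and convex, and let $f:H_1\to H_1$. The variational inequality problem asks for $z\in C$ with $\langle fz,x-z\rangle\ge0$ for all $x\in C$. Its solution set is written $VI(C,f)$. Building on Censor et al. [1], Tian and Jiang [2] considered the split problem

$$\text{find } z\in VI(C,f)\ \text{ such that }\ Az\in F(S),\tag{1}$$

where $A:H_1\to H_2$ is bounded and linear, and $F(S)$ is the fixed point set of $S:H_2\to H_2$. When $f=0$ and $S$ is the projection $P_Q$ onto a closed convex set $Q$, this is the *split feasibility problem* (SFP) [3]:

$$\text{find } z\in C\ \text{ such that }\ Az\in Q.\tag{2}$$

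Byrne's CQ algorithm [4] for (2) is

$$x_{n+1}=P_C\big(x_n-\tau_nA^*(I-P_Q)Ax_n\big),\tag{3}$$

with a constant step size in $(0,2/\|A\|^2)$. To avoid computing $\|A\|$, López et al. [5] proposed the Polyak-type step size

$$\tau_n=\phi_n\frac{\|(I-P_Q)Ax_n\|^2}{\|A^*(I-P_Q)Ax_n\|^2}.\tag{4}$$

Owolabi et al. [6] combined a step of type (4) with a self-adaptive Tseng step in order to treat (1) with a pseudomonotone, uniformly continuous $f$. They wanted a method that needs no operator norm, no Lipschitz condition, and no linesearch. They added an inertial term for speed, but proved no rate. Their work suggests the following question.

*Under these three requirements, how fast can a method be if the step size is the only thing to be chosen?*

We study this question for the iteration

$$x_{n+1}=x_n-\tau_nGx_n.\tag{5}$$

For the SFP we take $G=I-P_C+A^*(I-P_Q)A$, so that (5) coincides with (3) when $C=H_1$.

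Several partial answers are known for gradients of smooth convex functions. He et al. [7] showed that Polyak's step size with a constant multiplier can have objective error of order $1/n$ even in the plane. The silver step sizes of Altschuler and Parrilo [8] give order $n^{-\log_2(1+\sqrt2)}$. In high dimension this exponent is the limit for fixed schedules, and randomization improves it slightly; see [9] and the references there. Unknown smoothness constants are considered in [10]. These guarantees are independent of the dimension, and they give iteration counts polynomial in $1/\varepsilon$.

Faster rates have required additional structure. Random step sizes give full acceleration for separable strongly convex functions [11]. Kelner et al. [12] nested long and short steps recursively for sums of well-conditioned functions acting on orthogonal subspaces. Davis et al. [13] alternated short steps with long Polyak steps and obtained nearly linear local convergence under fourth-order growth. The last two works are the closest to ours. Cutting-plane methods need only $O(d\log(1/\varepsilon))$ evaluations for general convex functions on $\mathbb R^d$ [14], but they move to freely chosen points and are not of the form (5).

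We answer the question for gradient operators in every fixed dimension $d$. Our results are as follows:

1. One deterministic step size rule converges for every continuous pseudomonotone gradient $G$ on $\mathbb R^d$ that has a zero. It evaluates $G$ once per iteration and never rejects a step.
2. It reaches $\|Gx_n\|\le\varepsilon$ within $O(\log^d(1/\delta))$ iterations, where $\delta$ is a distance over which $G$ varies by at most $\varepsilon/2$ (Theorem 4.5). For Hölder continuous $G$ this is $O(\log^d(1/\varepsilon))$. The result is global and assumes no growth condition or separability.
3. The bound $O(\log^d(1/\varepsilon))$ holds for every consistent SFP with $H_1=\mathbb R^d$. After penalization, it also holds for consistent problems (1) in which $f$ is a Hölder continuous monotone gradient and $S$ is a proximal mapping (Corollaries 4.6 and 4.7).
4. The exponent $d$ is optimal among deterministic rules whose iterates stay in a fixed ball, or even in a ball of radius $\varepsilon^{-c}$ for some $c=c(d)>0$. This remains true if $\|A\|$ is known and negative steps are allowed (Theorem 4.9).

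The gradient assumption cannot be dropped (Example 5.2). Since our constants depend on $d$, we do not improve the dimension-free bounds quoted above.

Some ingredients of the proofs are borrowed. Normalized steps of geometrically decreasing length go back to Shor [15], and the alternation of long and short steps appears in [12,13]. Lemma 4.1 adapts the argument that bounds the length of steepest descent and self-contracted curves [16,17]. The one-dimensional part of Lemma 4.8 is a resisting oracle in the manner of [14]. What we add is the recursion on the dimension of the span of the observed directions, and the corresponding recursion in the lower bound.

Section 2 collects the preliminaries, and Section 3 describes the method. The upper and lower bounds are proved in Section 4. Section 5 contains two examples, and Section 6 concludes.

## 2 Preliminaries

We write $\log_2^+t=\max\{0,\log_2t\}$.

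**Definition 2.1.** An operator $G:\mathbb R^d\to\mathbb R^d$ is called

(i) *monotone* if $\langle Gx-Gy,x-y\rangle\ge0$ for all $x,y$;

(ii) *pseudomonotone* if $\langle Gx,y-x\rangle\ge0$ implies $\langle Gy,y-x\rangle\ge0$;

(iii) a *continuous gradient* if $G=\nabla h$ for some $h\in C^1(\mathbb R^d)$.

Monotone operators are pseudomonotone. A *proximal mapping* on $H_2$ is a map $Sy=\operatorname{argmin}_w\{\psi(w)+\frac12\|w-y\|^2\}$ with $\psi$ proper, convex, and lower semicontinuous. Projections onto nonempty closed convex sets are examples.

**Lemma 2.2.** [18, Chapter 12] *If $S$ is a proximal mapping, then $I-S$ is firmly nonexpansive and is the gradient of a convex function. Consequently, $A^*(I-S)A$ is a monotone, $\|A\|^2$-Lipschitz gradient, and*

$$\langle A^*(I-S)Ax,x-z\rangle\ge\|(I-S)Ax\|^2\quad\text{whenever }Az\in F(S).$$

**Lemma 2.3.** *Let $G=\nabla h$ be a continuous pseudomonotone gradient. If $h(u)\le h(x)$ or $Gu=0$, then $\langle Gx,x-u\rangle\ge0$.*

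**Proof.** The case $Gu=0$ follows from the definition. If $\langle Gx,u-x\rangle>0$, pseudomonotonicity shows that $t\mapsto h(x+t(u-x))$ has nonnegative derivative on $[0,1]$. The derivative is positive near $0$, so $h(u)>h(x)$. $\square$

For such $G$ and positive step sizes, we write (5) as

$$x_{n+1}=x_n-s_nv_n,\qquad v_n=\frac{Gx_n}{\|Gx_n\|},\qquad \tau_n=\frac{s_n}{\|Gx_n\|}.\tag{6}$$

A *piece* is a finite string $\Sigma=(x_i,\dots,x_l)$ of consecutive iterates. Its *length* is $\sum_{n=i}^{l-1}s_n$, and its *energy* is $E(\Sigma)=\sum_{n=i}^{l-1}s_n^2$. A *best point* of $\Sigma$ is one of its points at which $h$ is smallest.

**Lemma 2.4.** *Let $\Sigma=(x_i,\dots,x_l)$ be a piece. If $u$ is a zero of $G$, or a best point of a piece containing $\Sigma$, then*

$$\|x_l-u\|^2+2\sum_{n=i}^{l-1}s_n|\langle v_n,x_n-u\rangle|=\|x_i-u\|^2+E(\Sigma).\tag{7}$$

**Proof.** Expand $\|x_n-s_nv_n-u\|^2$, apply Lemma 2.3, and sum over $n$. $\square$

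## 3 Proposed algorithm

We work under the following conditions:

- (C1) $G=\nabla h$ is a continuous pseudomonotone gradient on $\mathbb R^d$;
- (C2) $G$ has a zero.

The method uses constants that depend only on $d$. Put

$$B=13d(9d)^d,\qquad \eta_0=1,\qquad L_0=0.$$

For $k=1,\dots,d$, define successively

$$\begin{aligned}
\sigma_k&=d^{-d}\eta_0\cdots\eta_{k-1},\\
p_k&=\text{the least power of }B\text{ that is at least }180d^2B^2/\sigma_k,\\
M_k&=60p_k^5/\sigma_k,\qquad L_k=2kM_k(L_{k-1}+1),\qquad \eta_k=\frac{\sigma_k}{40dL_k}.
\end{aligned}\tag{8}$$

The numbers $M_k$ are integers.

The method is built on a recursive procedure. Given a subspace $V$ and a radius $r$, the procedure tries either to reach a point where $G$ points out of $V$ or to travel a distance $r$.

---

**Procedure 3.1.** $\operatorname{Search}(V,r)$

Let $k=\dim V$, and let $a$ be the iterate at which the call begins.

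**Stopping tests.** At $a$, and at every later iterate $x_n$, return *exit* if $\operatorname{dist}(v_n,V)\ge\eta_k$. Failing that, return *move* if $\|x_n-a\|\ge r$.

Until it returns, the call performs *stages* $j=0,1,2,\dots$. Stage $j$ has scale $R_j=2^{-j}r$ and consists of $M_k$ *rounds*, each of the following form.

**Step 1:** Set $W=\{0\}$.

**Step 2:** Call $\operatorname{Search}(W,p_k^{-9}R_j)$ repeatedly until one call returns *exit*. If $p_k^8$ consecutive calls return *move*, end the round and call it *incomplete*.

**Step 3:** At the current iterate $x_n$, replace $W$ by $W+\mathbb Rv_n$, and take the step (6) with $s_n=p_k^{-5}R_j$.

**Step 4:** If $\dim W=k$, end the round and call it *complete*. Otherwise, go to **Step 2**.

---

At each new iterate, the tests of all open calls are applied, starting with the outermost. When a call returns, the calls open inside it are discarded. Steps already taken are never undone.

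---

**Algorithm 3.2**

**Step 0:** Choose $x_0\in\mathbb R^d$ and $r_0>0$, and set $r=r_0$.

**Step 1:** Run $\operatorname{Search}(\mathbb R^d,r)$.

**Step 2:** If this call returns, double $r$ and go to **Step 1**.

The algorithm stops if it meets an iterate with $Gx_n=0$.

---

**Remark 3.3.**

(i) A call with $V=\{0\}$ returns *exit* at once. Hence every round begins with a step, and the algorithm always produces a next iterate unless $Gx_n=0$.

(ii) Every iteration has the form (5) with $\tau_n>0$. The stored points and subspaces serve only to select this scalar. The function $h$ is never evaluated, and no target accuracy is supplied.

## 4 Convergence analysis

Conditions (C1) and (C2) are assumed through Theorem 4.5. We first show that a piece of small energy cannot keep moving around in a small region.

**Lemma 4.1.** *Suppose that a piece $\Sigma$ contains $m$ pieces without common steps, each of diameter at least $\rho>0$. If $E(\Sigma)\le B^{-2}\rho^2$, then $m\le B\operatorname{diam}(\Sigma)/\rho$.*

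**Proof.** Assume $m\ge1$ and put $q=\rho/B$. Take indices $i\le j\le l$ of $\Sigma$, and let $u$ be a best point of $(x_i,\dots,x_l)$. By (7), $\|x_l-u\|\le q$ and $\|x_j-u\|\le\|x_i-u\|+q$. Therefore

$$\|x_j-x_l\|\le\|x_i-x_l\|+3q.\tag{9}$$

Number the $m$ pieces chronologically. In the $i$th, choose a point $y_i$ and a later point $y_i'$ with $\|y_i-y_i'\|\ge\rho$. For $j>i$, inequality (9) gives

$$\rho\le\|y_i-y_j\|+\|y_i'-y_j\|\le2\|y_i-y_j\|+3q.$$

Thus $\|y_i-y_j\|\ge\rho/3\ge3q$.

Fix $i<m$, and set $e_j=(y_j-y_i)/\|y_j-y_i\|$ for $j>i$. For $i<j<l$, square the inequality $\|y_j-y_l\|\le\|y_i-y_l\|+3q$ to obtain

$$\langle e_j,e_l\rangle\ge-\frac{3q}{\|y_j-y_i\|}\ge-\frac9B.$$

Let $w$ be the point of least norm in the convex hull of the $e_j$. By Carathéodory's theorem, it is a convex combination of at most $d+1$ of them. Hence

$$\|w\|^2\ge\frac1{d+1}-\frac9B\ge\frac1{4d},\qquad \Big\langle e_j,\frac w{\|w\|}\Big\rangle\ge\|w\|\ge\frac1{2d}\quad(j>i).$$

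Fix a $1/(4d)$-net of the unit sphere with at most $(9d)^d$ points. For each $i$, some point $\theta_i$ of the net satisfies

$$\langle y_j-y_i,\theta_i\rangle\ge\frac{\rho}{12d}\quad\text{for all }j>i,$$

where $\theta_m$ is arbitrary. A given net point can therefore occur as $\theta_i$ for at most

$$1+\frac{12d\operatorname{diam}(\Sigma)}{\rho}\le\frac{13d\operatorname{diam}(\Sigma)}{\rho}$$

indices. Summing over the net proves the claim. $\square$

**Lemma 4.2.** *Let $p=B^\ell$ with $\ell\ge0$ an integer. A concatenation of $p^8$ pieces, each of diameter at least $r$ and energy at most $B^{-10}r^2$, has diameter at least $p^7r$.*

**Proof.** The case $\ell=0$ is trivial. For $\ell\ge1$, divide the concatenation into $B^8$ consecutive groups of $B^{8(\ell-1)}$ pieces. By induction, each group has diameter at least $\rho=B^{7(\ell-1)}r$. The total energy is at most $B^{8\ell-10}r^2\le B^{-2}\rho^2$. By Lemma 4.1, the diameter is at least $B^7\rho$. $\square$

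**Lemma 4.3.** *In a call $\operatorname{Search}(V,r)$ with $k=\dim V\ge1$, the steps taken from stage $j$ onward have total energy at most $B^{-2}p_k^{-4}R_j^2$ and total length at most $L_kR_j$. Every call, whether or not it returns, has energy at most $B^{-10}r^2$ and length at most $L_kr$, and stays within $2r$ of its starting point.*

**Proof.** We use induction on $k$. A call with $k=0$ takes no steps. Let $k\ge1$ and $p=p_k$. A round at scale $R$ contains at most $kp^8$ inner calls of radius $p^{-9}R$ and at most $k$ further steps of length $p^{-5}R$. Its energy is thus at most $2kp^{-10}R^2$, and its length is at most $k(L_{k-1}+1)R$.

Summing over the rounds of stages $j,j+1,\dots$ gives length at most $L_kR_j$ and energy at most

$$\frac83kM_kp^{-10}R_j^2=\frac{160k}{\sigma_k}p^{-5}R_j^2\le B^{-2}p^{-4}R_j^2.$$

Since $p\ge B^2$, the whole call has energy at most $B^{-10}r^2$. Finally, each step starts within $r$ of the starting point and has length at most $r$. $\square$

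The next lemma is the core of the argument: as long as a call does not return, its stages are confined to geometrically shrinking sets.

**Lemma 4.4.** *Suppose that a call $\operatorname{Search}(V,r)$ finishes stages $0,\dots,J$ without returning. Let $\Sigma_j$ be the piece formed by stages $j,\dots,J$. Then $\operatorname{diam}(\Sigma_j)\le2R_j$ for $0\le j\le J$.*

**Proof.** The case $j=0$ follows from the *move* test. Assume the claim for some $j<J$, and write $k=\dim V$, $R=R_j$, $p=p_k$, and $\sigma=\sigma_k$. Let $u$ be a best point of $\Sigma_j$, and let $y$ be the last point of stage $j$. By Lemma 4.3,

$$E(\Sigma_j)\le B^{-2}p^{-4}R^2\le R^2/25.\tag{10}$$

It suffices to show that $\|y-u\|\le R/3$. Indeed, (7) and (10) then place all of $\Sigma_{j+1}$ within $R/2$ of $u$.

Suppose instead that $\|y-u\|>R/3$. By (7) and (10), every point $x$ of stage $j$ satisfies $\|x-u\|\ge R/4$. Since the call has not returned *exit*, every direction used in $\Sigma_j$ lies within $\eta_k$ of $V$. The length bound of Lemma 4.3 therefore gives

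$$\operatorname{dist}(x-u,V)\le\eta_kL_kR=\frac{\sigma R}{40d}.\tag{11}$$

*Complete rounds.* Consider a complete round of stage $j$ that starts at $x$. Let $\xi_1,\dots,\xi_k$ be the points at which Step 3 is performed, and let $e_1,\dots,e_k$ be the corresponding directions. The inner *exit* tests give

$$\operatorname{dist}\big(e_{i+1},\operatorname{span}\{e_1,\dots,e_i\}\big)\ge\eta_i\qquad(0\le i<k).$$

So the singular values of the matrix $Y=[e_1,\dots,e_k]$ have product at least $\eta_0\cdots\eta_{k-1}$. Each is at most $\sqrt k$, so the smallest is at least $\sigma$.

Moreover, $\|Y-P_VY\|\le\sqrt k\,\eta_k\le\sigma/2$. Hence $P_VY:\mathbb R^k\to V$ is a bijection whose singular values are at least $\sigma/2$. Passing to its adjoint, we obtain

$$\sum_{i=1}^k|\langle e_i,w\rangle|\ge\frac\sigma2\|w\|\qquad(w\in V).\tag{12}$$

Take $w=P_V(x-u)$. By (11), $\|w\|\ge R/5$. By Lemma 4.3, the round stays within $k(2p^{-1}+p^{-5})R\le3kR/p$ of $x$. Therefore

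$$\|\xi_i-u-w\|\le\frac{3kR}p+\frac{\sigma R}{40d}\le\frac{\sigma R}{20k}.$$

Together with (12), this yields $\sum_i|\langle e_i,\xi_i-u\rangle|\ge\sigma R/20$.

Now apply (7) to stage $j$. Each complete round contributes at least $\sigma p^{-5}R^2/10$ to the left side, while the right side is at most $5R^2$. There are thus at most $50p^5/\sigma$ complete rounds.

*Incomplete rounds.* Such a round contains $p^8$ consecutive calls of radius $p^{-9}R$ that return *move*. By Lemmas 4.2 and 4.3, its diameter is at least $p^{-2}R$. In view of (10), Lemma 4.1 bounds the number of these rounds by $2Bp^2\le p^5$.

Stage $j$ therefore has fewer than $60p^5/\sigma=M_k$ rounds, which is a contradiction. $\square$

**Theorem 4.5.** *Assume (C1) and (C2). Let $z$ be a zero of $G$ nearest to $x_0$, and put $\bar r=\max\{r_0,6\|x_0-z\|\}$. The iterates of Algorithm 3.2 have the following properties.*

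*(i) They satisfy $\|x_n-z\|<\bar r/2$.*

*(ii) Let $\varepsilon,\delta>0$ be such that $\|Gx-Gy\|\le\varepsilon/2$ whenever $x,y$ lie within $\bar r/2$ of $z$ and $\|x-y\|\le\delta$. Then $\|Gx_n\|\le\varepsilon$ for some*

$$n\le K_d\Big(1+\log_2\frac{\bar r}{r_0}\Big)\Big(3+\log_2^+\frac{\bar r}{\delta}\Big)^d,\tag{13}$$

*where $K_d$ depends only on $d$.*

*(iii) They either stop at a zero of $G$ or converge to one.*

**Proof.** (i) Let $r_*$ be the first of $r_0,2r_0,4r_0,\dots$ that is at least $3\|x_0-z\|$. Then $r_*\le\bar r$. By Lemma 4.3, the outermost calls of radius at most $r_*$ have total energy at most $2B^{-10}r_*^2$. During these calls, (7) gives

$$\|x_n-z\|^2\le\Big(\frac19+2B^{-10}\Big)r_*^2<\frac{r_*^2}4.$$

Hence the call of radius $r_*$, if it is reached, cannot return *move*. No call with $V=\mathbb R^d$ returns *exit*. This proves (i), and it shows that there are at most $1+\log_2(\bar r/r_0)$ outermost calls.

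(ii) Call the step from $x_n$ *early* if $\|Gx_i\|>\varepsilon$ for all $i\le n$. We must bound the number of early steps. Let $T_k$ be the supremum of the number of early steps in a single call with $\dim V\le k$, so that $T_0=0$. Put $\Theta=3+\log_2^+(\bar r/\delta)$.

Consider a call with $\dim V=k\ge1$. Its radius is at most $\bar r$. Let $J\ge0$ be the least integer with $2R_J\le\delta$, so that $J+1\le\Theta$. We claim that the call takes no early step after stage $J$.

Otherwise, stage $J$ consists of early steps, and it has diameter at most $2R_J\le\delta$ by Lemma 4.4. If $x_i$ is its first point, then $\|Gx_n-Gx_i\|<\|Gx_i\|/2$ throughout the stage. It follows that $\langle v_n,v_i\rangle\ge1/2$. Each round contains a step of length $p_k^{-5}R_J$, so the stage advances in the direction $-v_i$ by at least

$$\tfrac12M_kp_k^{-5}R_J\ge30R_J.$$

This contradicts the bound on its diameter, and the claim follows.

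Counting the steps in stages $0,\dots,J$ gives

$$T_k\le\Theta\,kM_k\,(p_k^8T_{k-1}+1).$$

Thus $T_d\le K_d\Theta^d$, where $K_0=0$ and $K_k=kM_k(p_k^8K_{k-1}+1)$. Multiplying by the number of outermost calls proves (13).

(iii) Suppose that the algorithm does not stop. By Lemma 4.3, the whole trajectory has length at most $2L_d\bar r$, so it converges to a point $x^*$. Since $G$ is uniformly continuous on bounded sets, (ii) applies to every $\varepsilon>0$. As no $Gx_n$ vanishes, we get $\liminf_n\|Gx_n\|=0$. Hence $Gx^*=0$. $\square$

If $G$ is Hölder continuous with exponent $\alpha$ on the ball in (i), we can take $\delta$ proportional to $\varepsilon^{1/\alpha}$. Then (13) is $O(\log^d(1/\varepsilon))$. Equivalently,

$$\min_{i\le n}\|Gx_i\|=O\big(\exp(-c\,n^{1/d})\big)$$

for some $c>0$.

**Corollary 4.6.** *Let $H_1=\mathbb R^d$, and suppose that the SFP (2) has a solution. Apply Algorithm 3.2 to $G=I-P_C+A^*(I-P_Q)A$. The iterates reach or converge to a solution. For $0<\varepsilon\le\bar r$, the inequalities $\operatorname{dist}(x_n,C)\le\varepsilon$ and $\operatorname{dist}(Ax_n,Q)\le\varepsilon$ both hold for some*

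$$n\le K_d\Big(1+\log_2\frac{\bar r}{r_0}\Big)\Big(4+\log_2\frac{(1+\|A\|^2)\bar r^2}{\varepsilon^2}\Big)^d.$$

**Proof.** By Lemma 2.2, $G$ is a monotone gradient with Lipschitz constant $1+\|A\|^2$, and

$$\langle Gx,x-z\rangle\ge\operatorname{dist}(x,C)^2+\operatorname{dist}(Ax,Q)^2$$

for every solution $z$. The zeros of $G$ are therefore exactly the solutions. Apply Theorem 4.5 with tolerance $\varepsilon^2/\bar r$ and $\delta=\varepsilon^2/(2\bar r(1+\|A\|^2))$. $\square$

Since the Lipschitz constant enters only through its logarithm, a large penalty parameter costs little. This allows us to treat problem (1).

**Corollary 4.7.** *Let $H_1=\mathbb R^d$. Let $f$ be a monotone gradient that is Hölder continuous on bounded sets, let $S$ be a proximal mapping, and suppose that (1) has a solution. For sufficiently small $\varepsilon>0$, put $\mu=\varepsilon^3$ and apply Algorithm 3.2 to*

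$$G_\mu x=fx+\mu^{-1}(x-P_Cx)+A^*(I-S)Ax+\mu(x-x_0).$$

*Within $O(\log^d(1/\varepsilon))$ iterations it produces a point $x$ with*

$$\|x-P_C(x-fx)\|\le\varepsilon\quad\text{and}\quad\|(I-S)Ax\|\le\varepsilon.$$

*The implied constant depends on the data, $x_0$, and $r_0$, but not on $\varepsilon$.*

**Proof.** The operator $G_\mu$ is the continuous gradient of a strongly convex function, so it has a unique zero $z_\mu$. Let $z$ solve (1), and put $D^2=\|fz\|^2+\|x_0-z\|^2$.

For a point $x$, write $\Delta=\operatorname{dist}(x,C)$. Then $\langle x-P_Cx,x-z\rangle\ge\Delta^2$, and

$$\langle fx,x-z\rangle\ge\langle fz,x-z\rangle\ge-\|fz\|\Delta\ge-\frac{\Delta^2}{2\mu}-\frac\mu2\|fz\|^2.$$

Together with Lemma 2.2, these give

$$\langle G_\mu x,x-z\rangle\ge\frac{\Delta^2}{2\mu}+\|(I-S)Ax\|^2+\frac\mu2\big(\|x-x_0\|^2-D^2\big).\tag{14}$$

In particular, $\|z_\mu-x_0\|\le D$, so the iterates stay in a ball independent of $\mu$. For tolerance $\mu$, we can take $\delta$ in Theorem 4.5 to be a constant times a power of $\mu$. We thus reach a point with $\|G_\mu x\|\le\mu$ in $O(\log^d(1/\mu))$ iterations.

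At that point, (14) gives $\Delta=O(\mu)$ and $\|(I-S)Ax\|=O(\sqrt\mu)$. Set $y=P_Cx$ and $w=(x-y)/\mu$. Then $y=P_C(y+w)$ and $\|fx+w\|=O(\sqrt\mu)$. Consequently,

$$\|x-P_C(x-fx)\|\le2\Delta+\|fx+w\|=O(\sqrt\mu).$$

Both residuals are $O(\varepsilon^{3/2})$, which proves the claim. $\square$

We now show that the exponent $d$ cannot be lowered. The idea is that each advance in a search along the first coordinate leaves the iterates stuck until they have completed a fresh search in the other coordinates.

Fix integers $k\ge0$ and $m\ge1$, and numbers $b\ge1$ and $\gamma>0$. Consider the following game. A player names points $x_1,\dots,x_{m^k}\in\mathbb R^k$ of norm at most $b$. After each $x_n$, an adversary replies with a convex polyhedral function $\Phi_n:\mathbb R^k\to\mathbb R$. Let $U_n$ be the open ball of radius $\gamma$ about $x_n$. The player must choose $x_{n+1}-x_n$ to be a real multiple of a subgradient of $\Phi_n$ at some point of $U_n$.

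**Lemma 4.8.** *For each $k$ there is a constant $a_k$ with the following property. For all $m$ and $b$, there exist $\gamma\in[(2^mb)^{-a_k},1]$, a polyhedral norm $\nu$ on $\mathbb R^k$, and a strategy for the adversary such that, in every play and for every $n$:*

*(a) $\Phi_{n'}=\Phi_n$ on $U_n$ for all $n'\ge n$;*

*(b) $\Phi_n$ and $\nu$ are $\gamma^{-1}$-Lipschitz, $|\Phi_n-\nu|\le2$, and $\Phi_n\le0$ at some point of the closed unit ball;*

*(c) if $k\ge1$, then $\Phi_n\ge\gamma$ on $U_n$, and all subgradients of $\Phi_n$ at points of $U_n$ have norm at least $2^{-m}$.*

**Proof.** For $k=0$ there is a single point, and we take $\Phi_1=\nu=0$ and $\gamma=1$. Let $k\ge1$, and put

$$N=m^k,\qquad \mu=\frac{16^{-m}}{64N},\qquad \Lambda=\frac{2^{m+1}bN}{\mu},\qquad \rho=\frac{\mu}{2\Lambda}.$$

Apply the induction hypothesis in dimension $k-1$ with parameters $m$ and $b/\rho$. It provides $\gamma'$, $\nu'$, and an *inner strategy*. Write points as $(t,y)\in\mathbb R\times\mathbb R^{k-1}$, and set

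$$\gamma=\rho\gamma',\qquad \nu(t,y)=|t|+\Lambda\nu'(y).$$

Then $\gamma\le\mu$. Since $1/\rho$ is at most a power of $2^mb$ with exponent depending only on $k$, the same holds for $1/\gamma$.

*Form of the replies.* Every reply has the form

$$\Phi(t,y)=\max_i\{\ell_i(t)+\Psi_i(y)\},\qquad |\Psi_i-\Lambda\nu'|\le\mu,\tag{15}$$

where the $\ell_i$ are affine and the $\Psi_i$ are convex, polyhedral, and $(\Lambda/\gamma')$-Lipschitz. Initially there are two terms, with affine parts $t-1$ and $-t-1$, and with $\Psi_i=\Lambda\nu'$. Write $\varphi=\max_i\ell_i$.

Some of the player's points open a *phase*. A phase adds one term to (15) and lasts for $m^{k-1}$ points, or until the game ends. Thus at most $m$ phases are opened. After $j$ phases have been opened, we maintain the following properties:

- the slopes of all $\ell_i$ have absolute value in $[2^{-j},1]$;
- $\{\varphi\le0\}=[c-w,c+w]\subset[-1,1]$, where $w=8^{-j}$.

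They imply

$$\varphi(c)\le-2^{-j}w,\qquad 2^{-j}(|t-c|-w)\le\varphi(t)\le|t-c|-w\quad\text{for }|t-c|\ge w.\tag{16}$$

We also maintain that, whenever $x_n=(t_n,y_n)$ is named and no phase is in progress,

$$|t_i-c|\ge w\Big(4-\frac{n-1}N\Big)\quad\text{for all }i<n.\tag{17}$$

If such a point satisfies $|t_n-c|\ge w(4-n/N)$, the adversary leaves $\Phi$ unchanged, and (17) persists. Otherwise, the point opens a phase.

*Opening a phase.* By symmetry, assume $t_n\ge c$. Put

$$\beta=c+w\Big(4-\frac{n-1/2}N\Big),$$

and let $\ell$ be the affine function with $\ell(c-3w/4)=0$ and $\ell(\beta)=\varphi(\beta)$. Since $3w\le\beta-c\le4w$, (16) shows that the slope $\lambda$ of $\ell$ lies in $[2^{-j-1},1]$. Adding $\ell$ changes the interval $\{\varphi\le0\}$ to $[c-w,c-3w/4]$, whose half-length is $w/8$. Both listed properties are therefore preserved. Until the end of the phase, the symbols $\varphi,c,w,j$ keep their old meanings.

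The function $\ell-\varphi$ is concave, vanishes at $\beta$, and is at least $2^{-j}w$ at $c$. Hence it is at least $2^{-j}(\beta-t)/4$ on $[c,\beta]$, and at most $-2^{-j}(t-\beta)/4$ for $t\ge\beta$. For $t\le c-3w$, it is at most $-2^{-j}w$ by (16).

Now $t_n\le\beta-w/(2N)$. By (17), every earlier $t_i$ is either at least $\beta+w/(2N)$ or at most $c-3w$. Since $2^{-j}w\ge16^{-m}$, we obtain

$$(\ell-\varphi)(t_n)\ge8\mu,\qquad(\ell-\varphi)(t_i)\le-8\mu\quad(i<n).\tag{18}$$

*Playing a phase.* Start a fresh copy of the inner strategy. For each point $(t,y)$ of the phase, submit $y/\rho$ to this copy and receive its reply $\Phi'$. As the new term of (15), use

$$\ell(t)+\Psi(y),\qquad \Psi(y)=\Lambda\rho\,\Phi'(y/\rho).$$

By the inner property (b), $\Psi$ meets the requirements of (15). When the phase ends, this term is frozen.

The function $\ell-\varphi$ is $2$-Lipschitz, and any two of the $\Psi_i$ differ by at most $2\mu$. So (18) has two consequences. First, the new term never changes $\Phi$ on $U_i$ for $i<n$. Second,

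$$\Phi(t,y)=\ell(t)+\Psi(y)\quad\text{whenever }|t-t_n|<2\mu.\tag{19}$$

We claim that every point of the phase satisfies $|t-t_n|\le\mu$ and is a legal move in the inner game. For $k=1$ the phase has only one point, so let $k\ge2$ and argue by induction along the phase.

By (19), the player moves along a vector $(\lambda,\Lambda g)$. Here $g$ is a subgradient of $\Phi'$ at a point within $\gamma/\rho=\gamma'$ of the last inner point. The move is thus legal in the inner game, and $\|g\|\ge2^{-m}$ by the inner property (c). The $y$-coordinate changes by at most $2b$, so the $t$-coordinate changes by at most

$$\frac{2b\,2^m}{\Lambda}=\frac\mu N.$$

There are fewer than $N$ moves, which proves the claim.

Property (a) now follows from the first consequence of (18), from (19), and from the inner property (a).

At the end of the phase, all points named so far have $t$-coordinate at distance at least $w/2$ from the new center $c-7w/8$. For points of the phase this holds because $t\ge c-\mu$, and for earlier points because $|t-c|\ge3w$. Since $w/2$ is four times the new half-length, (17) is restored.

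*Properties (b) and (c).* From now on, $\varphi,c,w$ refer to the reply $\Phi_n$. Each $\ell_i$ has slope at most $1$ in absolute value and vanishes in $[-1,1]$. Hence $|t|-1\le\varphi(t)\le|t|+1$, and so $|\Phi_n-\nu|\le1+\mu\le2$. The Lipschitz constants of $\Phi_n$ and $\nu$ are at most $1+\Lambda/\gamma'\le1/\gamma$. Also, $\Phi_n(c,0)\le-16^{-m}+\mu<0$. This proves (b).

In all cases $|t_n-c|\ge3w$ after the reply. By (16), $\varphi(t)\ge16^{-m}\ge64\mu$ on $U_n$, and therefore $\Phi_n\ge\gamma$ there. A term of (15) that is active at a point of $U_n$ has $\ell_i(t)\ge\varphi(t)-2\mu>0$. Its slope then has the sign of $t-c$ and absolute value at least $2^{-m}$. Every subgradient is a convex combination of subgradients of active terms, so its first coordinate has absolute value at least $2^{-m}$. This proves (c). $\square$

For the lower bound, take $C=H_1=\mathbb R^d$, $H_2=\mathbb R^{d+1}$, $Ax=(x,0)$, and $x_0=0$. A *deterministic step size rule* for (3) selects $\tau_n\in\mathbb R$ as an arbitrary function of $\varepsilon$ and of the projections $P_QAx_0,\dots,P_QAx_n$.

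**Theorem 4.9.** *For each $d\ge1$ there are $c>0$ and $\varepsilon_0>0$ with the following property. For every deterministic step size rule and every $\varepsilon\in(0,\varepsilon_0)$, there is a polyhedron $Q$ for which (2) has a solution of norm at most $1$, and*

$$\operatorname{dist}(Ax_n,Q)\ge\|A^*(I-P_Q)Ax_n\|>\varepsilon$$

*whenever $n<c\log_2^d(1/\varepsilon)$ and $\max_{i\le n}\|x_i\|\le\varepsilon^{-c}$.*

**Proof.** Apply Lemma 4.8 with $k=d$ and $b=2^m$, numbering the points from $0$. Put $\kappa=\gamma^2/(4b)$. Let the rule act as the player, and answer its query at $x_n$ with the projection of $Ax_n$ onto the polyhedron

$$Q_n=\{(y,s):s\ge\kappa\Phi_n(y)\}.$$

The first component $y$ of this projection minimizes the strictly convex function

$$y\mapsto\|y-x_n\|^2+\kappa^2\max\{\Phi_n(y),0\}^2.\tag{20}$$

By (b) and (c), $0<\Phi_n(x_n)\le2b/\gamma$. Hence $\|y-x_n\|\le\kappa\Phi_n(x_n)\le\gamma/2$, so that $y\in U_n$. The projection is therefore $(y,\kappa\Phi_n(y))$, and the optimality condition for (20) reads

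$$A^*(I-P_{Q_n})Ax_n=x_n-y=\kappa^2\Phi_n(y)\,g\quad\text{for some }g\in\partial\Phi_n(y).$$

Thus the next iterate is a legal move, provided that its norm is at most $b$. By (c) and the lower bound on $\gamma$,

$$\|A^*(I-P_{Q_n})Ax_n\|\ge\kappa^2\gamma\,2^{-m}\ge2^{-am},\qquad a=10a_d+7.$$

End the game after $m^d$ points, or just before the first iterate of norm greater than $b$. Let $Q$ be the last polyhedron constructed. By (a), replacing $\Phi_n$ by the last reply does not change (20) near its minimizer. By convexity, the minimizer is unchanged. All answers given are therefore projections onto the single set $Q$. By (b), the resulting SFP has a solution of norm at most $1$.

Finally, choose $m=\lfloor\log_2(1/\varepsilon)/(2a)\rfloor$ and $c=(4a)^{-d}$. For small $\varepsilon$, we have $2^{-am}>\varepsilon$, $b\ge\varepsilon^{-c}$, and $m^d\ge c\log_2^d(1/\varepsilon)$. Since $\|A\|=1$, the theorem follows. $\square$

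**Remark 4.10.** Consider the above setting with any closed convex $Q$ that admits a solution of norm at most $1$. Algorithm 3.2 with $r_0=3$ is then a deterministic step size rule for (3), and its iterates have norm at most $6$. By Corollary 4.6 and Theorem 4.9, the optimal worst-case number of iterations among deterministic rules confined to that ball is

$$\Theta\big(\log^d(1/\varepsilon)\big)$$

for every fixed $d$.

## 5 Examples

The constants (8) are too large for meaningful computation. We give instead two examples that can be solved exactly.

**Example 5.1.** This example, adapted from [7], compares our rule with (4). Let $C=\mathbb R^2$, $Q=\{0\}$, and $A=\operatorname{diag}(1,\sqrt a)$. Let $\phi_n\equiv\phi\in(0,1)$ and $0<a\le\phi/2$.

On the unit circle, $\|Ax\|^2/\|A^*Ax\|^2$ takes every value in $[1,1/a]$. We may therefore choose a unit vector $x_0$ for which (4) gives $\tau_0=2/(1+a)$. This step multiplies the two coordinates by $\mp(1-a)/(1+a)$, so the same step size recurs forever. Consequently,

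$$\|Ax_n\|\ge\sqrt a\,\Big(\frac{1-a}{1+a}\Big)^n.$$

For $a=4\varepsilon^2$, rule (4) needs at least a constant times $\varepsilon^{-2}$ iterations to reach $\|Ax_n\|\le\varepsilon$. Algorithm 3.2 differs only in its step sizes and needs $O(\log^2(1/\varepsilon))$ iterations, uniformly in $a$.

**Example 5.2.** Let $S$ be the rotation of $\mathbb R^2$ through the angle $2\arcsin\varepsilon$, where $0<\varepsilon<1$, and let $G=I-S$. Then $S$ is nonexpansive, and $G$ is monotone and $2$-Lipschitz but is not a gradient. We have

$$\|Gx\|=2\varepsilon\|x\|,\qquad\min_{\tau\in\mathbb R}\|x-\tau Gx\|^2=(1-\varepsilon^2)\|x\|^2.$$

If $\|x_0\|=1$, every choice of step sizes in (5) gives $\|Gx_n\|>\varepsilon$ for all $n\le1/(2\varepsilon^2)$. So the bound (13) fails without the gradient assumption, whatever rule is used.

## 6 Conclusion

In fixed dimension $d$, a self-adaptive step size alone solves consistent split feasibility problems, and finds zeros of Hölder continuous pseudomonotone gradients, to accuracy $\varepsilon$ in $O(\log^d(1/\varepsilon))$ iterations. For deterministic rules with bounded iterates, this order is optimal. We have not determined the best dependence of the constants on $d$, or whether randomization or very long excursions can lower the exponent. It also remains open whether the upper bound holds when the constraint $C$ is enforced by a projection after every step, as in (3), rather than included in $G$.
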